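\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\textup{\texttt{time}}}
\newcommand{\Rec}{$(\D,w)$\textsc{-Recommendation}}

\title{Minimizing Time-to-Rank with Nonlinear Drag Times:\\[0.2em]
\large An Approximation Scheme for Exponents at Least One,
and Hardness under Fitts's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting platform shows a user a list, which she sorts by dragging alternatives upward. A drag of $\ell$ positions takes time $w(\ell)$. Given a distribution over her preferences, which list minimizes her expected time? Li et al.\ (2019) showed that for $w(\ell)=\ell$ this is Kemeny rank aggregation, which has a polynomial-time approximation scheme (PTAS). We study nonlinear $w$, assuming that $w$ is fixed, positive and nondecreasing, and that the distribution is listed explicitly. We give a deterministic PTAS whenever $w(\ell)\sim c\ell^p$ with $p\ge1$, with no convexity or concavity assumption. The exponent one is a threshold: if $p<1$ and concavity fails at even a single point, then there is no PTAS unless P $=$ NP. The same hardness holds for two concave models, counting drags and Fitts's logarithmic law. For these two, every ratio below $4/3$ is NP-hard under the Unique Games Conjecture. We also give a $13$-approximation for every concave $w$. With randomization and an arbitrarily small loss, both algorithms apply to any distribution that can be sampled.
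\end{abstract}

\section{Introduction}

Many online polls collect a ranking by letting the participant rearrange a list. The effort this takes depends on the list she starts from, so a platform that knows something about her preferences can save her time. \citet{Li19} formalized this as the problem of minimizing \emph{time-to-rank}. In their model, the user follows a mixture of insertion and selection sort, and a \emph{weight function} $w$ gives the time needed to drag an alternative up by $\ell$ positions.

For $w(\ell)=\ell$, time-to-rank equals the Kendall's Tau distance, and the PTAS of \citet{KS07} applies. For other weight functions, Li et al.\ optimize the linear objective and lose the distortion between $w$ and a linear function. With $m$ alternatives, the resulting ratio is of order $m$ both for $w(\ell)=\ell^2$ and for $w(\ell)=1$.

There are good reasons to care about nonlinear weights. In the two experiments of Li et al., the number of drags alone was the best predictor of sorting time for 199 of 492 and for 180 of 344 workers. The standard model of pointing and dragging, Fitts's law, is logarithmic in the distance \citep{Fitts54,MSB91}. In the other direction, a designer may wish to penalize long drags more than proportionally. Once $w$ is nonlinear, however, the objective is no longer a sum over pairs of alternatives, and the reduction to feedback arc set is unavailable. This paper asks which weight functions still allow near-optimal recommendations.

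\paragraph{Our Contributions}
Throughout, $w$ is fixed and nondecreasing with $w(1)>0$. Distributions are listed explicitly unless we say otherwise.
\begin{itemize}
\item On the \emph{algorithmic} side, we give a deterministic PTAS whenever $w$ has no jumps and $w(\ell)/\ell$ is nondecreasing up to a constant factor (Theorem~\ref{thm:ptas}). This covers every $w(\ell)\sim c\ell^p$ with $p\ge1$, and contains Kemeny aggregation as a special case. We also give a $13$-approximation for all concave weights (Theorem~\ref{thm:concave}). Both algorithms extend, with randomization, to mixtures of Plackett-Luce or Mallows models (Theorem~\ref{thm:sample}).

\item On the \emph{hardness} side, we show that counting drags and Fitts's law admit no PTAS unless P $=$ NP. Under the Unique Games Conjecture, every ratio below $4/3$ is NP-hard for them (Theorem~\ref{thm:flat}).

\item We locate a \emph{threshold}. Unless P $=$ NP, neither hypothesis of our PTAS can be dropped (Theorem~\ref{thm:kink}), and all weight functions of growth exponent $p$ admit a PTAS if and only if $p\ge1$ (Corollary~\ref{cor:threshold}).
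\end{itemize}

\subsection{Overview of Our Approach}

The PTAS has three steps. Step~1 computes a constant-factor solution $\pi$ by bipartite matching. Step~2 confines each alternative to a dyadic interval around its position in $\pi$. Some alternatives need long intervals, so the instance does not fall apart into independent blocks. We control the overlap of the intervals by a convex potential, and let each alternative buy its interval out of a budget. A bounded number of budget increases guarantees that a near-optimal solution respects the intervals. Step~3 summarizes all alternatives that share an interval by one of a constant number of labels, and finds the best labels by dynamic programming.

The hardness results use an asymmetry of the model. An alternative shown $R$ positions too low costs one drag, of time $w(R)$. An alternative shown $R$ positions too high lengthens the drags of $R$ others. When $w(R)$ is much smaller than $R$, very unlikely preferences therefore matter, and each of them can encode a constraint of a sparse combinatorial problem.

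\paragraph{Applicability}
We keep the behavioral model of \citet{Li19}, in which all drags go upward. The exponent in the running time of the PTAS grows rapidly with the accuracy, so the scheme is of theoretical interest. The hard instances have supports of unbounded size. We do not settle whether concave weights of exponent $0<p<1$ admit a PTAS.

\paragraph{Additional Related Work}
The closest algorithmic work is that of \citet{KS07}. We borrow their plan of localizing around a constant-factor solution until additive errors become affordable. Approximation schemes are also known for dense ranking constraints of bounded arity under a fragility condition \citep{KaS11} and for top-lists \citep{MM20}. Our Step~1 adapts the footrule inequality of \citet{DG77} and the matching algorithm of \citet{DKNS01}. Step~2 uses shifted dissections \citep{Arora98} and an energy-increment argument of the kind familiar from regularity lemmas. Step~3 uses a form of weak regularity \citep{FK99} and the linearization idea of \citet{AFK02}.

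\citet{BM25} order the vertices of an arbitrary undirected graph to minimize a convex function of the left-degrees. That problem is APX-hard for squares, whereas ours has a PTAS. Aggregation under the Ulam distance, where moves go in both directions, is hard to approximate within $35/34-\eps$ \citep{Azgor26}. As in that work, our reductions use a long block of auxiliary alternatives to turn a ranking into a partition.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives. A \emph{ranking} is a bijection $\sigma:A\to[m]$, where $\sigma(a)$ is the position of $a$ and position $1$ is the top. We write $x^+=\max\{x,0\}$.

\begin{definition}[Inversion count]
For rankings $\sigma,\tau$ and $a\in A$, let
\[
I_{\sigma,\tau}(a)=|\{b\in A:\ \sigma(b)<\sigma(a),\ \tau(b)>\tau(a)\}|.
\]
\end{definition}

\begin{definition}[Preference distributions]
A distribution $\D$ over rankings is \emph{explicit} if it is given as a list of rankings with rational probabilities. It is \emph{samplable} if independent samples can be drawn in polynomial time.
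\end{definition}

The uniform distribution on a preference profile is explicit. Mixtures of Plackett-Luce models and of Mallows models are samplable. Unless indicated otherwise, $\E$ denotes expectation over $\tau\sim\D$.

\section{Modeling User Behavior}

\subsection{Sorting Algorithms}

The user is shown $\sigma$ and wants $\tau$. When insertion sort reaches $a$, it lifts $a$ over exactly those predecessors in $\sigma$ that $\tau$ ranks below $a$. This is a drag of $I_{\sigma,\tau}(a)$ positions, or no drag if that number is zero. Every mixture of insertion and selection steps produces the same multiset of drag lengths \citep[Lemma~1]{Li19}. With the convention $w(0)=0$, the time function of Li et al.\ is therefore
\[
\cost_w(\sigma,\tau)=\sum_{a\in A}w\bigl(I_{\sigma,\tau}(a)\bigr).
\]

\subsection{Drag-and-Drop Time}

A \emph{weight function} is a nondecreasing function $w$ on the nonnegative integers with $w(0)=0<w(1)$, such that $w(\ell)$ is computable in time polynomial in $\ell$.\footnote{Irrational values are evaluated to polynomially many bits, and we ignore the resulting exponentially small relative errors. Formulas for $w(\ell)$ always refer to $\ell\ge1$.}

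\begin{definition}[Classes of weights]
A weight function $w$ is
\begin{itemize}
\item \emph{at least linear} if there is $\kappa$ with $w(k)/k\le\kappa\,w(\ell)/\ell$ for all $1\le k\le\ell$;
\item \emph{jump-free} if for every $\eps>0$ there is $\delta>0$ with $w(\ell+k)\le(1+\eps)w(\ell)$ whenever $0\le k\le\delta\ell$;
\item \emph{flat} if for every $\eps>0$ there is $\gamma>0$ with $w(k)\le(1+\eps)w(\ell)$ whenever $k\le\ell^{1+\gamma}$;
\item \emph{concave} if $w(k+2)-2w(k+1)+w(k)\le0$ for all $k\ge0$.
\end{itemize}
\end{definition}

The second and third conditions need only be checked for large $\ell$, since shrinking $\delta$ or $\gamma$ makes them trivial for small $\ell$. Hence every weight function with $w(\ell)\sim c\ell^p$, $c>0$ and $p\ge1$ is jump-free and at least linear, and every bounded weight function is flat. The \emph{unit} weight $w(\ell)=1$ counts drags. \emph{Fitts's law} is $w(\ell)=c+d\log_2(1+\ell)$ with $c\ge0$ and $d>0$. Both are flat and concave.

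\section{The Recommendation Problem and Theoretical Results}

\begin{definition}[\Rec{}; \citealp{Li19}]
Given $\D$, find a ranking $\sigma$ that minimizes $C(\sigma)=\E[\cost_w(\sigma,\tau)]$.
\end{definition}

We write $\sigma^*$ for a fixed optimal ranking and $\OPT=C(\sigma^*)$. Table~\ref{tab:results} collects the results. All proofs are in the appendix.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Weight function} & \textbf{Approximation} & \textbf{Hardness (if P $\ne$ NP)}\\
\midrule
Jump-free, at least linear & PTAS (Thm.~\ref{thm:ptas}) & not exact for $w(\ell)=\ell$ (Li et al.)\\
Unit, Fitts's law & $13$ (Thm.~\ref{thm:concave}) & no PTAS; $4/3-\eps$ under UGC (Thm.~\ref{thm:flat})\\
$\sim c\ell^p$, $p<1$, not concave & $O(1)$ (Cor.~\ref{cor:threshold}) & no PTAS (Thm.~\ref{thm:kink})\\
$\sim c\ell^p$, $0<p<1$, concave & $13$ (Thm.~\ref{thm:concave}) & not addressed\\
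$2^{\lceil\log_2\ell\rceil}$ & $2+\eps$ (Li et al.) & no PTAS (Thm.~\ref{thm:kink})\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximability of \Rec{} for explicit distributions. UGC stands for the Unique Games Conjecture.}
\label{tab:results}
\end{table}

\begin{restatable}[\textbf{PTAS}]{theorem}{ThmPTAS}\label{thm:ptas}
Let $w$ be jump-free and at least linear. For every fixed $\eps>0$, there is a deterministic polynomial-time algorithm that, given an explicit $\D$, returns a ranking $\sigma$ with $C(\sigma)\le(1+\eps)\OPT$.
\end{restatable}

\begin{remark}
Theorem~\ref{thm:ptas} covers the affine weights $c\ell+d$ with $c>0$ and $d\ge0$. \citet{Li19} remark, without proof, that their scheme applies to affine weights. Their reduction uses only the pairwise marginals of $\D$, which do not determine the expected number of drags. For example, the uniform distributions on $\{abc,cba\}$ and on all six rankings have the same marginals, but the list $abc$ needs $1$ and $7/6$ drags in expectation, respectively.
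\end{remark}

For slowly growing weights, no such scheme is possible.

\begin{restatable}[\textbf{Hardness for flat weights}]{theorem}{ThmFlat}\label{thm:flat}
There is a constant $\rho>1$ such that, for every flat $w$, it is NP-hard to approximate \Rec{} on explicit distributions within a factor $\rho$. Under the Unique Games Conjecture, this holds for every fixed $\rho<4/3$.
\end{restatable}

A proof of the conjecture has recently been announced \citep{OpenAI26}; we keep the assumption explicit. The next result shows that below linear growth, a single failure of concavity causes hardness. It also shows that jumps cause hardness even within a factor two of the linear weight.

\begin{restatable}[\textbf{Hardness for non-concave weights}]{theorem}{ThmKink}\label{thm:kink}
Unless $\mathrm{P}=\mathrm{NP}$, \Rec{} on explicit distributions has no PTAS if either (a) $w(\ell)=O(\ell^p)$ for some $p<1$ and $w$ is not concave, or (b) $w(\ell)=2^{\lceil\log_2\ell\rceil}$.
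\end{restatable}

A constant ratio is nevertheless achievable for all concave weights, however slowly they grow.

\begin{restatable}[\textbf{$13$-approximation}]{theorem}{ThmConcave}\label{thm:concave}
For every concave $w$, \Rec{} on explicit distributions has a deterministic polynomial-time $13$-approximation algorithm.
\end{restatable}

\begin{restatable}[\textbf{Threshold}]{corollary}{CorThreshold}\label{cor:threshold}
Let $p\ge0$ and consider explicit distributions. Every weight function with $w(\ell)\sim c\ell^p$, $c>0$, admits a constant-factor approximation. If $\mathrm{P}\ne\mathrm{NP}$, then all of these weight functions admit a PTAS if and only if $p\ge1$.
\end{restatable}

Finally, the algorithms need nothing more than samples.

\begin{restatable}[\textbf{Samplable distributions}]{theorem}{ThmSample}\label{thm:sample}
Let $\D$ be samplable and fix $\eps>0$. In randomized polynomial time and with probability at least $1-2^{-m}$, one can achieve the ratio $1+\eps$ if $w$ is jump-free and at least linear, and the ratio $13+\eps$ if $w$ is concave.
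\end{restatable}

\section{Conclusion and Future Work}

Near-optimal recommendation does not depend on the objective being pairwise: it is possible for all jump-free weights that are at least linear. It is NP-hard when drags are counted or follow Fitts's law.

The main question we leave is the best ratio for these two models, which lies between $4/3$ (under the Unique Games Conjecture) and $13$. It would also be useful to have a version of Theorem~\ref{thm:ptas} in which the exponent of $m$ does not depend on $\eps$.

\begin{thebibliography}{99}\small

\bibitem[Alimonti and Kann(2000)]{AK00}
P.~Alimonti and V.~Kann. Some APX-Completeness Results for Cubic Graphs. \emph{Theoretical Computer Science}, 237, 2000.

\bibitem[Arora(1998)]{Arora98}
S.~Arora. Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems. \emph{Journal of the ACM}, 45(5), 1998.

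\bibitem[Arora et~al.(2002)]{AFK02}
S.~Arora, A.~Frieze, and H.~Kaplan. A New Rounding Procedure for the Assignment Problem with Applications to Dense Graph Arrangement Problems. \emph{Mathematical Programming}, 92, 2002.

\bibitem[Azgor et~al.(2026)]{Azgor26}
S.~R. Azgor, D.~Chakraborty, L.~V. Cuong, D.~Das, M.~Habib, and T.~L. Nguyen. Ulam Rank Aggregation Is Hard to Approximate for Four Rankings. arXiv:2609.05874, 2026.

\bibitem[Bansal and Khot(2009)]{BK09}
N.~Bansal and S.~Khot. Optimal Long Code Test with One Free Bit. In \emph{FOCS}, 2009.

\bibitem[Berman and Karpinski(1999)]{BK99}
P.~Berman and M.~Karpinski. On Some Tighter Inapproximability Results. In \emph{ICALP}, 1999.

\bibitem[Borsik and Madarasi(2025)]{BM25}
N.~A. Borsik and P.~Madarasi. Separable Convex Optimization over Indegree Polytopes. arXiv:2509.06182, 2025.

\bibitem[Diaconis and Graham(1977)]{DG77}
P.~Diaconis and R.~L. Graham. Spearman's Footrule as a Measure of Disarray. \emph{Journal of the Royal Statistical Society B}, 39(2), 1977.

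\bibitem[Dwork et~al.(2001)]{DKNS01}
C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank Aggregation Methods for the Web. In \emph{WWW}, 2001.

\bibitem[Fitts(1954)]{Fitts54}
P.~M. Fitts. The Information Capacity of the Human Motor System in Controlling the Amplitude of Movement. \emph{Journal of Experimental Psychology}, 47(6), 1954.

\bibitem[Frieze and Kannan(1999)]{FK99}
A.~Frieze and R.~Kannan. Quick Approximation to Matrices and Applications. \emph{Combinatorica}, 19(2), 1999.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Karpinski and Schudy(2011)]{KaS11}
M.~Karpinski and W.~Schudy. Approximation Schemes for the Betweenness Problem in Tournaments and Related Ranking Problems. In \emph{APPROX}, 2011.

\bibitem[Kenyon-Mathieu and Schudy(2007)]{KS07}
C.~Kenyon-Mathieu and W.~Schudy. How to Rank with Few Errors. In \emph{STOC}, 2007.

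\bibitem[Li et~al.(2019)]{Li19}
H.~Li, S.~Sikdar, R.~Vaish, J.~Wang, L.~Xia, and C.~Ye. Minimizing Time-to-Rank: A Learning and Recommendation Approach. arXiv:1905.11984, 2019.

\bibitem[MacKenzie et~al.(1991)]{MSB91}
I.~S. MacKenzie, A.~Sellen, and W.~Buxton. A Comparison of Input Devices in Elemental Pointing and Dragging Tasks. In \emph{CHI}, 1991.

\bibitem[Mathieu and Mauras(2020)]{MM20}
C.~Mathieu and S.~Mauras. How to Aggregate Top-Lists: Approximation Algorithms via Scores and Average Ranks. In \emph{SODA}, 2020.

\bibitem[OpenAI(2026)]{OpenAI26}
OpenAI. The Unique Games Theorem. Preprint, \texttt{github.com/openai/math}, 2026.

\end{thebibliography}

\clearpage
\section{Appendix}

\subsection{Additional Preliminaries}
\label{sec:addprelim}

In this subsection and in Section~\ref{sec:ptas}, $w$ is jump-free and at least linear. We write $X\lesssim Y$ or $X=O(Y)$ if $X\le KY$ for a constant $K$ that depends only on $w$. Errors will be measured by a convex substitute $\phi$ for $w$. Let $\lambda(0)=\phi(0)=0$ and
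\[
\lambda(\ell)=\max_{1\le j\le\ell}\frac{w(j)}{j},\qquad
\phi(\ell)=\sum_{j=1}^{\ell}\lambda(j).
\]

\begin{lemma}\label{lem:phi}
For every $\eps>0$ there is $K_\eps$ such that, for all integers $k,\ell\ge0$:
\begin{enumerate}
\item[(a)] $w(\ell)\lesssim\phi(\ell)\le\ell\lambda(\ell)\lesssim w(\ell)$ and $\phi(k+\ell)\lesssim\phi(k)+\phi(\ell)$;
\item[(b)] $w(\ell+k)\le(1+\eps)w(\ell)+K_\eps\phi(k)$;
\item[(c)] $k\lambda(\ell+1)\le\eps\phi(\ell)+K_\eps\phi(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta$ from the jump-free condition with $\eps=1$. For $\ell\ge2/\delta$, at most $\lceil2/\delta\rceil$ steps of length $\lfloor\delta\ell\rfloor$ lead from $\ell$ to at least $2\ell$, and each at most doubles $w$. Only finitely many $\ell$ remain, so $w(2\ell)\lesssim w(\ell)$ for all $\ell$. We call this \emph{doubling}.

(a) Let $\ell\ge1$ and $j=\lceil\ell/2\rceil$. At least $j$ terms of $\phi(\ell)$ are at least $w(j)/j$. Hence $w(\ell)\lesssim w(j)\le\phi(\ell)\le\ell\lambda(\ell)\le\kappa w(\ell)$. Thus $\phi$ is also doubling, which gives the second claim.

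(b) Take $\delta$ for the given $\eps$. If $k\le\delta\ell$, the first term suffices. Otherwise $\ell+k\le(1+1/\delta)k$, and doubling applies.

(c) Let $k\ge1$ and $\theta>0$. If $k\le\theta\ell$, then $k\lambda(\ell+1)\le\theta\ell\lambda(2\ell)\lesssim\theta\phi(\ell)$, so the first term suffices for small $\theta$. Otherwise $\ell+1\le sk$ with $s=\lceil1/\theta\rceil+1$. Then $k\lambda(\ell+1)\lesssim\phi(sk)$, and doubling applies.
\end{proof}

The next lemma is a form of weak regularity \citep{FK99}. We include a deterministic proof.

\begin{lemma}\label{lem:labels}
For all $Q$ and $\delta>0$ there is $L$ with the following property. Let $\Omega$ be an explicit finite probability space, let $|O|\le Q$, and let functions $f_{b,o}:\Omega\to\{0,1\}$ be given for $b\in[n]$ and $o\in O$. In polynomial time, one can describe a partition of the maps $y:[n]\to O$ into at most $L$ classes such that:
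\begin{enumerate}
\item[(a)] if $y,y'$ are in the same class, then $\E_\Omega\bigl|\sum_bf_{b,y_b}-\sum_bf_{b,y'_b}\bigr|\le\delta n$;
\item[(b)] given a class and costs $c_{b,o}$, one can minimize $\sum_bc_{b,y_b}$ over the class, or find that it is empty, in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in $L^2(\Omega)$. Fix a rational $0<\beta\le\min\{1,\delta/(2Q+2)\}$, and index the $n'\le Qn$ functions by $i=(b,o)$. For a subspace $V$, initially zero, let $r_i$ be the component of $f_i$ orthogonal to $V$. While some $j$ has $\sum_i\langle r_i,r_j\rangle^2>\beta^4n'$, add $f_j$ to $V$. Since $\|r_j\|\le1$, each addition lowers $\sum_i\|r_i\|^2\le n'$ by more than $\beta^4n'$. So the process stops with $\dim V\le\beta^{-4}$. By Cauchy--Schwarz, we then have $\sum_i|\langle r_i,r_j\rangle|\le\beta^2n'$ for all $j$. Consequently,
\begin{equation}\label{eq:residual}
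\Bigl\|\sum_i\xi_ir_i\Bigr\|\le\beta Qn\qquad\text{whenever all }|\xi_i|\le1.
\end{equation}

The projections $f_i-r_i$ lie in the unit ball of $V$. Greedily choose a maximal $\beta$-separated subset of them. It has at most $(3/\beta)^{\dim V}$ members. Let $g_i$ be a member within distance $\beta$ of $f_i-r_i$. The \emph{type} of $b$ is the tuple $(g_{b,o})_{o\in O}$, and the number $P$ of types is bounded in terms of $Q$ and $\delta$. Let $n_{\vartheta,o}(y)$ count the $b$ of type $\vartheta$ with $y_b=o$. Define the class of $y$ by the table of the numbers $\lfloor Pn_{\vartheta,o}(y)/(\beta n)\rfloor$. There are boundedly many tables.

If $y,y'$ have the same table, each of the at most $PQ$ counts differs by at most $\beta n/P$. Hence $\|\sum_bg_{b,y_b}-\sum_bg_{b,y'_b}\|\le\beta Qn$. Replacing each $g_i$ by $f_i-r_i$ adds at most $2\beta n$, and the residuals add at most $\beta Qn$ by \eqref{eq:residual}. This proves (a), since the $L^1$ norm is at most the $L^2$ norm.

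A class is given by integer lower and upper bounds on the counts $n_{\vartheta,o}$. So (b) is a minimum-cost flow problem, in which each $b$ of type $\vartheta$ sends one unit to one of the nodes $(\vartheta,o)$.
\end{proof}

\subsection{Relevant Computational Problems}

\begin{prop}[\citealp{AK00,BK99}]\label{prop:cubic}
For some constant $\rho_0>1$, estimating the size of a minimum vertex cover of a $3$-regular graph within a factor $\rho_0$ is NP-hard. The same holds for the size of a maximum cut.
\end{prop}

\begin{prop}[\citealp{BK09}]\label{prop:bk}
Assume the Unique Games Conjecture. For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with two disjoint independent sets, each of size at least $(1/2-\eta)n$, from graphs in which every independent set has size at most $\eta n$.
\end{prop}

\begin{prop}[{\citealp[Chapter~10]{GLS88}}]\label{prop:sfm}
Let $G:\{0,\dots,k\}^m\to\mathbb{Q}$ be given by an evaluation oracle and satisfy $G(d\vee d')+G(d\wedge d')\le G(d)+G(d')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then $G$ can be minimized in time polynomial in $m$, $k$ and the bit length of its values.
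\end{prop}

This is submodular minimization over the lattice family of sets $\{(b,j):1\le j\le d_b\}$.

\subsection{Proof of Theorem~\ref{thm:ptas}}
\label{sec:ptas}

\ThmPTAS*

We fix $\eps\in(0,1)$ and obtain the ratio $1+O(\eps)$. Rescaling $\eps$ then gives the theorem.

\subsubsection*{Step 1: A constant-factor solution}

Using minimum-cost bipartite matching, compute a ranking $\pi$ that minimizes
\[
C^\circ(\sigma)=\sum_a\E\,\phi\bigl((\sigma(a)-\tau(a))^+\bigr).
\]
For the analysis, let $J_a$ be the set of integers between $\pi(a)$ and $\sigma^*(a)$, endpoints included, if these two positions differ. Otherwise let $J_a=\emptyset$. Put $h(t)=|\{a:t\in J_a\}|$.

\begin{lemma}\label{lem:anchor}
$C(\pi)\lesssim\OPT$ and $\sum_t\phi(h(t))\lesssim\OPT$.
\end{lemma}

\begin{proof}
Let $q_{\sigma,\tau}(t)=|\{a:\tau(a)\le t<\sigma(a)\}|$. This is half the size of the symmetric difference of the two top-$t$ sets. It is therefore symmetric in $\sigma,\tau$ and satisfies the triangle inequality. The alternatives that it counts have distinct positive values of $\sigma(a)-t$, so $\phi(q_{\sigma,\tau}(t))\le\sum_{a:\tau(a)\le t<\sigma(a)}\lambda(\sigma(a)-t)$. Summing over $t$ gives
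\begin{equation}\label{eq:queue}
\E\sum_t\phi(q_{\sigma,\tau}(t))\le C^\circ(\sigma).
\end{equation}
Next,
\[
(\sigma(a)-\tau(a))^+\le I_{\sigma,\tau}(a)\le(\sigma(a)-\tau(a))^++q_{\sigma,\tau}(\sigma(a)).
\]
The lower bound holds because at most $\tau(a)-1$ of the $\sigma(a)-1$ predecessors of $a$ in $\sigma$ precede it in $\tau$. For the upper bound, split the $b$ counted by $I_{\sigma,\tau}(a)$ according to whether $\tau(b)\le\sigma(a)$. With \eqref{eq:queue} and Lemma~\ref{lem:phi}(a), we get $C^\circ(\sigma)\lesssim C(\sigma)\lesssim C^\circ(\sigma)$ for all $\sigma$. Hence $C(\pi)\lesssim C^\circ(\pi)\le C^\circ(\sigma^*)\lesssim\OPT$.

Finally, $h(t)\le2q_{\pi,\sigma^*}(t-1)+2q_{\pi,\sigma^*}(t)$, and $q_{\pi,\sigma^*}\le q_{\pi,\tau}+q_{\sigma^*,\tau}$ for every $\tau$. The second claim follows by applying \eqref{eq:queue} to $\pi$ and to $\sigma^*$.
\end{proof}

\subsubsection*{Step 2: Confining the alternatives}

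Let $m\le2^H<2m$. For a \emph{shift} $s\in\{0,\dots,2^H-1\}$, halve the interval $\{1-s,\dots,2^{H+1}-s\}\supseteq[m]$ repeatedly, down to singletons. The resulting intervals are the \emph{cells}, and they form a binary tree.

A \emph{range system} consists of a shift and, for each $a$, a cell $\Gamma_a\ni\pi(a)$ called the \emph{range} of $a$. Its \emph{load} and \emph{volume} are
\[
N(t)=|\{a:t\in\Gamma_a,\ |\Gamma_a|\ge2\}|,\qquad\Phi=\sum_t\phi(N(t)).
\]
We say that $a$ \emph{escapes} if $\sigma^*(a)\notin\Gamma_a$.

\begin{lemma}\label{lem:ranges}
For all $c,\eta>0$ there are a constant $\Lambda$ and a polynomial-time procedure with the following property. Given a shift and budgets $M_a\ge0$ with $\sum_aM_a\le c\,\OPT$, it returns a range system with $\Phi\le\Lambda c\,\OPT$. For at least one shift, the escaping alternatives have total budget at most $\eta\,\OPT$.
\end{lemma}

\begin{proof}
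Visit the cells of size at least two in order of nonincreasing size. At a cell $u$, examine one by one the alternatives $a$ with $\pi(a)\in u$ that have no range yet. Set $\Gamma_a=u$ if
\[
|u|\,\lambda(n+1)\le\Lambda M_a,
\]
where $n$ is the number of ranges chosen so far that contain $u$. Alternatives left over at the end get $\Gamma_a=\{\pi(a)\}$. When $a$ is accepted at $u$, the current load equals $n$ throughout $u$, so the volume grows by exactly $|u|\lambda(n+1)$. Hence $\Phi\le\Lambda\sum_aM_a$.

For $a$ with $\Delta_a=|\pi(a)-\sigma^*(a)|>0$, let $U_a$ be the smallest cell containing $J_a$. Put $S=\lceil4c/\eta\rceil$, and call $a$ \emph{unlucky} if $|U_a|>S\Delta_a$. Let $2^j$ be the largest power of two that is at most $S\Delta_a$. If $a$ is unlucky, then $j\le H$ and the endpoints of $J_a$ lie in different cells of size $2^j$. For a uniformly random shift, this has probability at most $\Delta_a/2^j\le2/S$. So we can fix a shift for which the unlucky alternatives have total budget at most $\eta\,\OPT/2$.

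Let $B'$ be the set of escaping alternatives that are not unlucky. Each $a\in B'$ has $\Gamma_a\subsetneq U_a$, so it was examined and rejected at $U_a$. The value of $n$ at that moment is at most $N(t)$ for all $t\in J_a$. Thus $\Lambda M_a\le S\sum_{t\in J_a}\lambda(N(t)+1)$. By Lemma~\ref{lem:phi}(c), for any $\theta>0$,
\[
\sum_{a\in B'}M_a\le\frac S\Lambda\sum_th(t)\lambda(N(t)+1)
\le S\theta c\,\OPT+\frac{SK_\theta}{\Lambda}\sum_t\phi(h(t)).
\]
By Lemma~\ref{lem:anchor}, this is at most $\eta\,\OPT/2$ if we choose first $\theta$ small and then $\Lambda$ large, depending only on $c,\eta,w$.
\end{proof}

A \emph{placement} chooses an integer $x_a\in\Gamma_a$ for each $a$, using no integer more than twice. Its cost counts ties against it:
\[
F(x)=\sum_a\E\,w\bigl(|\{b:x_b\le x_a,\ \tau(b)>\tau(a)\}|\bigr).
\]

\begin{lemma}\label{lem:local}
There are a constant $c_\eps$ and a polynomial-time algorithm that outputs a list of range systems, one of which has $\Phi\le c_\eps\OPT$ and admits a placement $x$ with $F(x)\le(1+3\eps)\OPT$.
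\end{lemma}

\begin{proof}
Define initial budgets
\[
M^0_b=\E\Bigl[\phi(I_{\pi,\tau}(b))+\sum_{a:\ \pi(b)<\pi(a),\ \tau(b)>\tau(a)}\lambda(I_{\pi,\tau}(a))\Bigr].
\]
In $\sum_bM^0_b$, the term $\lambda(I_{\pi,\tau}(a))$ occurs $I_{\pi,\tau}(a)$ times. So Lemmas~\ref{lem:phi}(a) and~\ref{lem:anchor} give $\sum_bM^0_b\le c_0\OPT$, with $c_0$ depending only on $w$.

\medskip\noindent\emph{The cost of sending escaping alternatives back.}
Take any range system, and let $B$ be its set of escaping alternatives. Put $x_a=\pi(a)$ for $a\in B$ and $x_a=\sigma^*(a)$ otherwise. This is a placement. Let $r(t)=\min\{h(t),N(t)\}$. Since $J_a\subseteq\Gamma_a$ for $a\notin B$,
\begin{equation}\label{eq:r}
|\{a\notin B:t\in J_a\}|\le r(t).
\end{equation}

Let $a\in B$. Every $b$ counted in the term of $a$ in $F(x)$ either has $\pi(b)<\pi(a)$, or has $b\notin B$ and $\pi(a)\in J_b$. By \eqref{eq:r}, there are at most $I_{\pi,\tau}(a)+r(\pi(a))$ such $b$. So the term of $a$ is $O\bigl(M^0_a+\phi(r(\pi(a)))\bigr)$.

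Let $a\notin B$. If $b$ is counted in the term of $a$ but not in $I_{\sigma^*,\tau}(a)$, then $b\in B$ and $\pi(b)\le\sigma^*(a)<\sigma^*(b)$. Hence the count is at most $I_{\sigma^*,\tau}(a)+e_1(a)+e_2(a)$, where
\begin{align*}
e_1(a)&=|\{b\in B:\pi(b)<\pi(a),\ \tau(b)>\tau(a)\}|,\\
e_2(a)&=|\{b\in B:\pi(a)<\pi(b)\le\sigma^*(a)<\sigma^*(b)\}|.
\end{align*}
Since $\phi(e_1(a))\le e_1(a)\lambda(I_{\pi,\tau}(a))$, we have $\sum_{a\notin B}\E\,\phi(e_1(a))\le\sum_{b\in B}M^0_b$.

Now list the alternatives counted by $e_2(a)$ in the order of $\pi$. If $b$ is the $j$th, then $\pi(b)\in J_{b'}$ for each of the first $j$ alternatives $b'$, so $j\le h(\pi(b))$. Thus $\phi(e_2(a))$ is at most the sum of $\lambda(h(\pi(b)))$ over the list. Whenever $b$ is on the list of $a$, we have $\pi(b)\in J_a$. By \eqref{eq:r}, $b$ is on at most $r(\pi(b))$ lists. Lemma~\ref{lem:phi}(c) gives, for any $\theta>0$,
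\[
\sum_{a\notin B}\phi(e_2(a))\le\sum_{b\in B}r(\pi(b))\lambda(h(\pi(b)))
\le\theta\sum_t\phi(h(t))+K_\theta\sum_{b\in B}\phi(r(\pi(b))).
\]
Apply Lemma~\ref{lem:phi}(a,b) to each $a\notin B$, and choose $\theta$ small compared with $\eps/K_\eps$. Using Lemma~\ref{lem:anchor}, we obtain
\begin{equation}\label{eq:reset}
F(x)\le(1+2\eps)\OPT+K\sum_{b\in B}\bigl(M^0_b+\phi(r(\pi(b)))\bigr),
\end{equation}
where $K$ depends only on $\eps$ and $w$, and not on the range system.

\medskip\noindent\emph{Raising the budgets.}
Let $\eta>0$ be a small constant and $T=\lceil1/\eta\rceil$. For $i=0,\dots,T-1$, apply Lemma~\ref{lem:ranges} to the budgets $M^i$ with parameters $c_i,\eta$. Let $\Lambda_i$ be its constant and $N^i$ the resulting load, and set
\[
M^{i+1}_a=M^i_a+\phi(N^i(\pi(a))),\qquad c_{i+1}=(1+\Lambda_i)c_i.
\]
Then $\sum_aM^{i+1}_a\le c_{i+1}\OPT$, and all volumes are at most $c_\eps\OPT$ for $c_\eps=c_T$. The algorithm tries all sequences of shifts, of which there are at most $(2m)^T$, and outputs every range system that it meets. Consider a sequence in which every shift has the property in Lemma~\ref{lem:ranges}.

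Put $\mu^i_a=\min\{M^i_a,\phi(h(\pi(a)))\}$. These numbers are nondecreasing in $i$, and $\sum_a\mu^T_a\lesssim\OPT$ by Lemma~\ref{lem:anchor}. So some $i<T$ has $\sum_a(\mu^{i+1}_a-\mu^i_a)\lesssim\eta\,\OPT$. For the range system of round $i$,
\[
M^0_b+\phi(r(\pi(b)))\le M^0_b+\mu^{i+1}_b\le2M^i_b+(\mu^{i+1}_b-\mu^i_b).
\]
The sum in \eqref{eq:reset} is therefore $O(\eta\,\OPT)$. Choosing $\eta$ small compared with $\eps/K$ proves the lemma.
\end{proof}

\subsubsection*{Step 3: Optimizing within the ranges}

We run the procedure below on every range system in the list and return the ranking of least cost. It suffices to analyze the system and the placement $x$ promised by Lemma~\ref{lem:local}.

Let $Q\ge2$ be a power of two, to be chosen later. The \emph{slots} of $a$ are the cells of size $\max\{1,|\Gamma_a|/Q\}$ inside $\Gamma_a$. There are at most $Q$ of them. Order all cells by their left endpoints, with larger cells first in case of a tie, and denote this total order by $\preceq$. An \emph{assignment} $y$ gives each $a$ one of its slots $y_a$. For assignments $v$ and $y$, let
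\[
G(v;y)=\sum_a\E\,w\bigl(|\{b:y_b\preceq v_a,\ \tau(b)>\tau(a)\}|\bigr).
\]
Sorting the alternatives by their slots in $y$, with ties broken arbitrarily, gives a ranking of cost at most $G(y;y)$.

\begin{lemma}\label{lem:round}
Some assignment $y^*$ has $G(y^*;y^*)\le(1+\eps)F(x)+2K_\eps\Phi/Q$.
\end{lemma}

\begin{proof}
Let $y^*_a$ be the slot containing $x_a$, and let $e(t)=|\{b:t\in y^*_b,\ |y^*_b|\ge2\}|$. If $y^*_b\preceq y^*_a$ but $x_b>x_a$, then $\min y^*_b\le x_a<x_b$, so $b$ is counted by $e(x_a)$. Since $x$ uses each integer at most twice, Lemma~\ref{lem:phi}(b) gives
\[
G(y^*;y^*)\le(1+\eps)F(x)+2K_\eps\sum_t\phi(e(t)).
\]
List the alternatives with $|\Gamma_b|\ge2$ by nonincreasing range size. Let $n_b$ be the number of alternatives, up to and including $b$, whose range contains $\Gamma_b$. Adding the ranges one at a time shows that $\Phi=\sum_b|\Gamma_b|\lambda(n_b)$. Now add the slots $y^*_b$ of size at least two in the same order. Such a slot has $|\Gamma_b|/Q$ points, and after it is added each of them is covered at most $n_b$ times. Hence $\sum_t\phi(e(t))\le\Phi/Q$.
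\end{proof}

The order $\preceq$ has the following property, for every cell $z$:
\begin{equation}\label{eq:locality}
\text{unless $z\subsetneq\Gamma_b$, the truth of $y_b\preceq z$ does not depend on the choice of the slot $y_b$.}
\end{equation}
This is clear if $|\Gamma_b|=1$ or $\Gamma_b\cap z=\emptyset$. In the remaining case, $\Gamma_b\subseteq z$ and every slot of $b$ is a proper subcell of $z$, so it comes after $z$.

For a cell $u$, let $A_u=\{a:\Gamma_a=u\}$. Suppose that $|u|\ge2$ and $A_u\ne\emptyset$. Let $P_u$ be the set of pairs $(a,z)$ with $a\in A$, $z$ a slot of $a$, and $z\subsetneq u$. For such a pair, $\Gamma_a$ meets $u$ and has size at most $Q|u|$. So $\pi(a)$ lies in the ancestor of $u$ of size $Q|u|$, or in the root if there is no such ancestor. Hence $|P_u|\le Q^2|u|$.

Let $\delta>0$ be a constant, to be chosen later. Apply Lemma~\ref{lem:labels} to the alternatives of $A_u$ and their common set of slots, with
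\[
f_{b,o}(a,z,\tau)=\mathbf{1}[o\preceq z\text{ and }\tau(b)>\tau(a)],
\]
where $(a,z)$ is uniform in $P_u$ and $\tau\sim\D$ is independent of it. The \emph{label} of an assignment at $u$ is the class of its restriction to $A_u$. All other cells have a single trivial label.

\begin{lemma}\label{lem:stable}
If $y$ and $y'$ have the same label at every cell, then for every assignment $v$,
\[
G(v;y)\le(1+\eps)G(v;y')+O(K_\eps\delta Q^2\Phi).
\]
\end{lemma}

\begin{proof}
Sums over $u$ range over the cells with $|u|\ge2$ and $A_u\ne\emptyset$. Let $e_u=\bigl|\sum_{b\in A_u}(f_{b,y_b}-f_{b,y'_b})\bigr|$, so that $e_u\le|A_u|$, and let $N_u=\sum_{u'\supseteq u}|A_{u'}|$. By \eqref{eq:locality}, the counts for $a$ in $G(v;y)$ and $G(v;y')$ differ by at most $\sum_{u\supsetneq v_a}e_u(a,v_a,\tau)$. If we add these terms from the root downward, the partial sum after $u$ is at most $N_u$. Therefore
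\[
\phi\Bigl(\sum_{u\supsetneq v_a}e_u(a,v_a,\tau)\Bigr)\le\sum_{u\supsetneq v_a}e_u(a,v_a,\tau)\,\lambda(N_u).
\]
Sum over $a$ and take expectations. By Lemma~\ref{lem:labels}(a), the result is at most
\[
\sum_u|P_u|\,\delta|A_u|\lambda(N_u)\le\delta Q^2\sum_t\sum_{u\ni t}|A_u|\lambda(N_u)
\le\delta Q^2\sum_tN(t)\lambda(N(t))\lesssim\delta Q^2\Phi.
\]
Lemma~\ref{lem:phi}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
At every cell, fix a representative of each nonempty class. A \emph{labeling} $\mathbf{s}$ picks a nonempty class at every cell, and the representatives combine into an assignment $\tilde y^{\mathbf{s}}$. The procedure minimizes $G(y;\tilde y^{\mathbf{s}})$ over all labelings $\mathbf{s}$ and all assignments $y$ with labeling $\mathbf{s}$. It then sorts the alternatives by $y$.

\medskip\noindent\emph{Running time.}
For fixed $\mathbf{s}$, the term of $a$ in $G(y;\tilde y^{\mathbf{s}})$ depends on $y$ only through $y_a$. So the minimum over $y$ is a sum $\sum_ug_u(\mathbf{s})$, where $g_u$ is the least total cost of $A_u$ within its class. Lemma~\ref{lem:labels}(b) computes $g_u$, and singleton cells involve no choice.

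Let $W_u$ consist of the cells containing $u$ and the subcells of $u$ of size greater than $|u|/Q$. By \eqref{eq:locality}, $g_u$ depends only on the labels of the cells in $W_u$. We have $|W_u|\le H+1+Q$. For each cell $u'$, the cells $u$ with $u'\in W_u$ form a connected subtree. Thus the sets $W_u$ form a tree decomposition. Dynamic programming over it, with a table of at most $L^{H+1+Q}$ entries at each node, minimizes $\sum_ug_u$. Since $L$ and $Q$ are constants and $H\le1+\log_2m$, this takes polynomial time.

\medskip\noindent\emph{Approximation ratio.}
Let $(y,\mathbf{s})$ be the minimizer, let $\mathbf{s}^*$ be the labeling of $y^*$, and let $\mathcal{E}$ be the error term of Lemma~\ref{lem:stable}. Then
\[
G(y;y)\le(1+\eps)G(y;\tilde y^{\mathbf{s}})+\mathcal{E}
\le(1+\eps)G(y^*;\tilde y^{\mathbf{s}^*})+\mathcal{E}
\le(1+\eps)^2G(y^*;y^*)+3\mathcal{E}.
\]
By Lemmas~\ref{lem:local} and~\ref{lem:round}, the output costs at most
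\[
(1+\eps)^3(1+3\eps)\OPT+O\bigl(K_\eps c_\eps(1/Q+\delta Q^2)\bigr)\OPT.
\]
Choosing first $Q$ large and then $\delta$ small makes this $(1+O(\eps))\OPT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

\ThmFlat*

We reduce from an auxiliary covering problem. An instance consists of a nonempty set $U$ and $n$ pairs $(X_{j,1},X_{j,2})$ of subsets of $U$. A set $S\subseteq U$ \emph{covers} $j$ if $X_{j,1}\subseteq S$ or $X_{j,2}\subseteq S$. Let $\nu(S)$ be the number of uncovered $j$, and let
\[
\mathrm{val}=\min_{S\subseteq U}\bigl(|S|/2+\nu(S)\bigr).
\]

\begin{lemma}\label{lem:unit}
Fix an even $g\ge8$ and let $r=g^2$. In polynomial time, one can construct an explicit distribution whose optimum $\OPT_1$ under the unit weight satisfies $|\OPT_1/r-(n+\mathrm{val})|\le4n/g$.
\end{lemma}

\begin{proof}
For each $j\in[n]$ and $i\in\{1,2\}$, create a \emph{chain} of alternatives $a_{j,i,1},\dots,a_{j,i,r}$. The two chains of $j$ form \emph{gadget} $j$. Add a sequence $Z$ of $gr|U|/2$ further alternatives.

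To draw $\tau$, pick $\xi\in[g]$ uniformly. The \emph{base} ranking lists gadgets $1,\dots,n$ and then $Z$. Gadget $j$ is sorted by keys, where $a_{j,1,h}$ has key $h$ and $a_{j,2,h}$ has key $h+\xi+1/2$. With probability $1-1/g$, output the base ranking. Otherwise pick $v\in U$ uniformly, and move every chain $(j,i)$ with $v\in X_{j,i}$ below $Z$, keeping the relative order of the moved alternatives. Call this outcome \emph{type} $v$. Its probability multiplied by $|Z|$ is $r/2$.

\medskip\noindent\emph{Upper bound.}
Given $S$, select one chain with $X_{j,i}\subseteq S$ for each covered $j$. Recommend the selected chains in order, then $Z$, and then the rest. Selected alternatives are not dragged for a base ranking, so they cost at most $nr/g$. Members of $Z$ are dragged only for types $v\in S$, so they cost at most $r|S|/2$. The remaining $r(n+\nu(S))$ alternatives cost at most one each.

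\medskip\noindent\emph{Lower bound.}
Fix any $\sigma$. Call a chain \emph{used} if one of its members precedes all of $Z$ in $\sigma$. Let $S$ be the union of the sets $X_{j,i}$ of the used chains. For a type $v\in S$, all of $Z$ is dragged. So $Z$ costs at least $r|S|/2$.

Now condition on $\tau$ being a base ranking. If $j$ is uncovered, neither of its chains is used, and all its $2r$ members are dragged. For arbitrary $j$, we claim that in expectation at most $r+2g$ members are not dragged. The keys have at most $r+g$ distinct integer parts. Two members share an integer part only if they are $a_{j,1,h+\xi}$ and $a_{j,2,h}$ for some $h$. If neither of these is dragged, then $a_{j,1,h+\xi}$ precedes $a_{j,2,h}$ in $\sigma$, and no $a_{j,1,h'}$ with $h'>h+\xi$ does. Given $\sigma$ and $h$, this holds for at most one $\xi$. So the expected number of such $h$ is at most $r/g=g$, which proves the claim.

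The gadgets therefore cost at least $(1-1/g)\bigl(r(n+\nu(S))-2gn\bigr)\ge r\bigl(n+\nu(S)-4n/g\bigr)$.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $w$ be flat and fix $\eps>0$. Given an explicit instance with unit-weight optimum $\OPT_1\ge1$, one can construct in polynomial time an explicit instance and a number $W>0$ such that the new optimum under $w$ lies between $(1-\eps)W\OPT_1$ and $(1+\eps)W\OPT_1$.
\end{lemma}

\begin{proof}
Take $\gamma$ from the definition of flatness, with $1/\gamma$ an integer. Put $s=\lceil m/\eps\rceil$, $\ell=(ms)^{1/\gamma}$, $M=s\ell$ and $W=Mw(\ell)$. Then $mM=\ell^{1+\gamma}$. In each ranking $\tau$, replace every alternative by $M$ consecutive copies in a fixed order, and call the result $\tau'$. Doing the same to an optimal recommendation gives cost at most $Mw(mM)\OPT_1\le(1+\eps)W\OPT_1$.

Conversely, let $\sigma'$ rank the copies. Choose one copy of each alternative, uniformly and independently, and let $\sigma$ be the induced ranking. Given $\tau$ and the chosen copy $a'$ of $a$, the expectation of $I_{\sigma,\tau}(a)$ is at most $I_{\sigma',\tau'}(a')/M$. So if $I_{\sigma',\tau'}(a')<\ell$, then $a$ is dragged with probability at most $1/s$. Otherwise $a'$ costs at least $w(\ell)$. Averaging gives $\OPT_1\le C(\sigma')/W+m/s\le C(\sigma')/W+\eps\OPT_1$.
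\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The instances of Lemma~\ref{lem:unit} have $\OPT_1\ge rn/2\ge1$. By the two lemmas, a $\rho$-approximation for $w$ lets us estimate $n+\mathrm{val}$ within any fixed factor larger than $\rho$.

\medskip\noindent(a) \emph{NP-hardness.}
Given a $3$-regular graph with $n$ edges, let $U$ be its vertex set, and take the pair $(\{u\},\{v\})$ for each edge $uv$. Adding an endpoint of an uncovered edge to $S$ lowers the objective. So $2\,\mathrm{val}$ is the size of a minimum vertex cover, which is at least $n/3$. Proposition~\ref{prop:cubic} now gives hardness for some $\rho>1$ that does not depend on $w$.

\medskip\noindent(b) \emph{The ratio $4/3$.}
Given a graph $(V,E)$ on $n$ vertices as in Proposition~\ref{prop:bk}, let $U=V\times\{1,2\}$. For each $v\in V$, take the pair of sets
\[
X_{v,i}=\{(v,3-i)\}\cup\{(u,i):uv\in E\},\qquad i=1,2.
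\]
Suppose that $V_1,V_2$ are disjoint independent sets of size at least $(1/2-\eta)n$. Then $S=\{(u,i):u\notin V_i\}$ has size at most $(1+2\eta)n$ and covers all of $V_1\cup V_2$. Hence $n+\mathrm{val}\le(3/2+3\eta)n$.

Suppose instead that all independent sets have size at most $\eta n$, and take any $S$. For each $i$, the set of $v$ with $X_{v,i}\subseteq S$ and $(v,i)\notin S$ is independent. Every vertex $v$ outside these two sets is either uncovered or has both $(v,1)$ and $(v,2)$ in $S$. In either case it contributes at least one to $|S|/2+\nu(S)$. Hence $n+\mathrm{val}\ge(2-2\eta)n$. The ratio of the two bounds tends to $4/3$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kink}}

\ThmKink*

\begin{proof}
We reduce from maximum cut in a $3$-regular graph $(V,E)$ with $n$ vertices, where $n$ is large. For a constant $c>0$, we need polynomially bounded integers $k\ge0$ and $R$ such that, with $\Delta=w(k+2)-2w(k+1)+w(k)$ and $\mu=w(R)/R$,
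\begin{equation}\label{eq:params}
\Delta\ge c\,w(k+2),\qquad w(j)\ge\mu j\ \text{ for all }j\le R,\qquad
\mu\le\frac{w(k+2)}{n^2},\qquad R\ge n^3(k+1).
\end{equation}
In case (a), fix $k$ with $\Delta>0$, and let $R$ minimize $w(j)/j$ over $1\le j\le R_0$. Then $w(1)/R\le\mu=O(R_0^{p-1})$, so a sufficiently large polynomial $R_0$ works. In case (b), let $k+1\ge n^2$ and $R\ge n^3(k+1)$ be the least such powers of two. Then $\mu=1$ and $c=1/2$ work.

\medskip\noindent\emph{Construction.}
The \emph{special} alternatives are the $n$ vertices and $n^2$ disjoint blocks of $k$ \emph{helpers} each (empty if $k=0$). Their number $n'$ is at most $R/n$. Add a sequence $Z$ of $R-n'$ alternatives, so that $m=R$. The base ranking lists the special alternatives in a fixed order, followed by $Z$. Let
\[
\beta=\frac{2}{3\,(w(k+2)-w(k))}.
\]
Since $w(k+2)\ge w(k+2)-w(k)\ge\Delta$, we have $\beta w(k+2)=O(1)$ and $\beta\Delta\ge2c/3$. For each edge $e$ and block $B$, give probability $\beta\mu/n^2$ to the ranking obtained from the base by moving $e\cup B$ below $Z$, in the same relative order. By \eqref{eq:params}, these rankings have total probability $P=\frac32n\beta\mu=O(1/n)$. The base ranking has probability $1-P$. For a set $T$ of special alternatives, define
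\[
f(T)=n'-|T|+\frac{\beta}{n^2}\sum_{e,B}w\bigl(|T\cap(e\cup B)|\bigr),\qquad f^*=\min_Tf(T).
\]

\medskip\noindent\emph{The value of $f^*$.}
Adding a helper to $T$ lowers $n'-|T|$ by one and raises the last term by at most $\beta|E|w(k+2)/n^2=O(1/n)$. So every minimizer contains all helpers. For $s\in\{0,1,2\}$,
\[
w(k+s)=w(k)+\frac s2\bigl(w(k+2)-w(k)\bigr)-\frac\Delta2\,\mathbf{1}[s=1].
\]
Since $\sum_e|T\cap e|=3|T\cap V|$, the terms linear in $|T\cap V|$ cancel, and
\begin{equation}\label{eq:cut}
f^*=n+\tfrac32n\beta w(k)-\tfrac12\beta\Delta\cdot\mathrm{maxcut}(V,E)=O(n).
\end{equation}

\medskip\noindent\emph{Upper bound.}
Recommend a minimizer $T$ in the base order, then $Z$, and then the rest. Each alternative after $Z$ costs at most $w(R)$. Each member of $Z$ costs $\mu$ times the last term of $f(T)$. Members of $T$ are not dragged for the base ranking, and otherwise move at most $k+2$ positions. Together they cost at most $n'Pw(k+2)=O(n'n\mu)=O(w(R))$. Hence $\OPT\le w(R)(f^*+O(1))$.

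\medskip\noindent\emph{Lower bound.}
Fix any $\sigma$. For $z\in Z$, let $T_z$ be the set of special alternatives that precede $z$ in $\sigma$. A special alternative preceded by $j$ members of $Z$ costs at least $(1-P)w(j)\ge(1-P)\mu j$. So the special alternatives cost at least $(1-P)\mu\sum_z(n'-|T_z|)$. Each $z$ costs at least $\mu$ times the last term of $f(T_z)$. Therefore
\[
C(\sigma)\ge(1-P)\mu\sum_{z\in Z}f(T_z)\ge(1-O(1/n))\,w(R)f^*.
\]

Thus $\OPT/w(R)=f^*\pm O(1)$. By \eqref{eq:cut}, a $(1+\eps)$-approximation determines the size of a maximum cut up to an additive $O(\eps n+1)$. That size is at least $3n/4$, so a PTAS would imply $\mathrm{P}=\mathrm{NP}$ by Proposition~\ref{prop:cubic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}

\ThmConcave*

\begin{proof}
For each ranking $\pi$ in the support of $\D$, find $d\in\{0,\dots,2m\}^A$ that minimizes
\[
G_\pi(d)=\sum_aw(4d_a)+\sum_a\E\,w\bigl(|\{b:\pi(b)+d_b<\pi(a),\ \tau(b)>\tau(a)\}|\bigr).
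\]
Sort the alternatives by $\pi(a)+2d_a$ to obtain a ranking $\sigma$, and return the best ranking found.

The first sum is separable. In the second, replacing $d$ and $d'$ by $d\vee d'$ and $d\wedge d'$ replaces the counted sets by their intersection and union. A concave function of cardinality is submodular, so Proposition~\ref{prop:sfm} applies.

Suppose that $b$ precedes $a$ in $\sigma$ and $\pi(b)+d_b\ge\pi(a)$. Since $\pi(b)+2d_b\le\pi(a)+2d_a$, we get $d_b\le2d_a$ and then $|\pi(b)-\pi(a)|\le2d_a$. There are at most $4d_a$ such $b$. As $w$ is subadditive, $C(\sigma)\le G_\pi(d)$.

It remains to exhibit $\pi$ and $d$ with $G_\pi(d)\le13\,\OPT$. Some $\pi$ in the support has $\cost_w(\sigma^*,\pi)\le\OPT$. Let $r_a=I_{\sigma^*,\pi}(a)$, so that $\sum_aw(r_a)\le\OPT$, and let $d_a=2r_a$. By subadditivity,
\[
G_\pi(d)\le8\,\OPT+\OPT+\sum_aw(e_a),\qquad
e_a=|\{b:\pi(b)+2r_b<\pi(a),\ \sigma^*(a)<\sigma^*(b)\}|.
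\]
On $\{0,\dots,m\}$, the function $w$ is a nonnegative combination of the functions $\min\{\cdot,L\}$ with $L\ge1$. It therefore suffices to prove, for every $L\ge1$, that
\begin{equation}\label{eq:trunc}
\sum_a\min\{e_a,L\}\le4\sum_z\min\{r_z,L\}.
\end{equation}

For $a$ with $e_a>0$, let $b$ be the first alternative in $\pi$ counted by $e_a$, and put $Y_a=\{z:\pi(b)\le\pi(z)<\pi(a)\}$. Then $|Y_a|\ge e_a$ and $|Y_a|>2r_b$. At most $r_b$ members of $Y_a$ precede $b$ in $\sigma^*$. So at least half of the members $z$ of $Y_a$ follow $a$ in $\sigma^*$, and for each of them $a$ is counted by $r_z$.

Call $z$ \emph{heavy} if $r_z\ge L$, and \emph{light} otherwise. Let $A'$ be the set of $a$ with $e_a>0$ for which at least a quarter of $Y_a$ is heavy. Repeatedly select the remaining $a\in A'$ that is last in $\pi$, and delete the at most $|Y_a|$ remaining members $a'$ with $\pi(a')>\pi(a)-|Y_a|$. The selected sets $Y_a$ are disjoint, so $|A'|$ is at most four times the number of heavy alternatives.

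Every other $a$ with $e_a>0$ is counted by $r_z$ for at least $|Y_a|/4\ge e_a/4$ light $z$. Hence $\sum_{a\notin A'}e_a\le4\sum_{z\text{ light}}r_z$. These two bounds give \eqref{eq:trunc}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\CorThreshold*

\begin{proof}
For $p\ge1$, apply Theorem~\ref{thm:ptas}. For $p<1$, the function $w$ is within constant factors of the concave weight $\ell^p$, so Theorem~\ref{thm:concave} gives a constant ratio. The weight function with $w(1)=1/3$ and $w(\ell)=\ell^p$ for $\ell\ge2$ is not concave, so it has no PTAS by Theorem~\ref{thm:kink}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

\ThmSample*

\begin{proof}
Run the algorithm of Theorem~\ref{thm:ptas} (with accuracy $\eps/2$) or of Theorem~\ref{thm:concave} on the empirical distribution of a sample. Let $\alpha$ be its ratio and $\widehat C$ the empirical cost. Put $\theta=w(1)/(8\alpha)$ and fix a small $\eta\in(0,1/2)$. In both cases $w$ is doubling, so $\cost_w\le m\,w(m)$ is polynomially bounded. By the Chernoff bound and a union bound over the $m!$ rankings, polynomially many samples ensure that, with probability at least $1-2^{-m}$,
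\[
|\widehat C(\sigma)-C(\sigma)|\le\eta\max\{C(\sigma),\theta\}\qquad\text{for all }\sigma.
\]
If $\OPT\ge\theta$, the output has ratio at most $\alpha(1+\eta)/(1-\eta)$, which suffices for small $\eta$.

Suppose that $\OPT<\theta$. Since $C(\sigma)\ge w(1)\Pr[\tau\ne\sigma]$, the ranking $\sigma^*$ has probability greater than $1/2$. Every other $\sigma$ then has $C(\sigma)\ge w(1)/2$, and so $\widehat C(\sigma)>w(1)/4=2\alpha\theta\ge\alpha\widehat C(\sigma^*)$. The algorithm therefore returns $\sigma^*$.
\end{proof}

\end{document}
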